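\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Hermitian Jacobi process: a short proof of the moment formula by separation of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Unitary Brownian motion; Jacobi unitary ensemble; Schur polynomials; Hooks; Separation of variables; Shannon capacity.}

\begin{document}

\begin{abstract}
We give a short and elementary proof of the formula of Demni, Hamdi and Souissi for the moments of the Hermitian Jacobi process of size $m$ and parameters $(p,q)$, in its whole range $m\le\min(p,q)$. The time derivative of the expectation of a hook Schur polynomial turns out to be a function of the arm times a function of the leg. Both factors come from one bidiagonal differential system, and the formula follows by integrating in time. Neither the semi-group density nor the symmetric Jacobi polynomials are used. As a by-product, for $m\le p$ we get an integral representation of the Shannon capacity of the associated MIMO channel at any transmitted power.
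\end{abstract}

\maketitle

\tableofcontents

\section{Motivations}
The Hermitian Jacobi process, which goes back to Doumerc \cite{Dou}, is the squared radial part of a corner of the unitary Brownian motion. Its equilibrium is the Jacobi unitary ensemble (JUE), which serves as a model for MIMO transmission in optical fibers \cite{DFS}. Deleaval and Demni \cite{DD} gave a first expression for its moments. Demni, Hamdi and Souissi \cite[Theorem 1]{DHS} then found an explicit double sum over hooks, from which the moments of the free Jacobi process were later derived in \cite{DH}.

The proof in \cite{DHS}, the only one known to us, starts from the expansion of the semi-group density in symmetric Jacobi polynomials. It needs the values of these polynomials at $(1,\dots,1)$, a determinantal change of basis, a long series of cancellations between Gamma factors, and the evaluation of an almost triangular determinant.

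The proof below needs none of these. It rests on the remark that the denominator in the moment formula is exactly the decay rate of the exponential above it. One should therefore differentiate in time. The derivatives of the expected hook Schur polynomials solve a linear system in which the arm and the leg of the hook do not interact, and their initial values factorize because Euler's identity cancels the hook length of the corner box. So the solution is a product, and its two factors are the two families of coefficients in the formula. Apart from It\^o's calculus, we quote only the hook-content formula and the convergence of the process to the JUE.

Most of the ingredients are known. The expansion of a power sum into hooks is also the starting point of \cite{Bia,CDLV,DD,DHS}. The conjugation of the generator by the Vandermonde polynomial is due to Doumerc \cite{Dou}, and its triangular action on Schur polynomials is classical, see \cite{Las}. The closest earlier works in method are those of Voit \cite{Voi} and of Demni, Gilliers and Hamdi \cite{DGH}. They study the averaged characteristic polynomial through the dynamics of the elementary symmetric polynomials, which are the hooks with a single column. The step that we believe to be new is the factorization in Proposition \ref{Factor}.

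Section 2 recalls the process and derives its generator. Section 3 states and proves the moment formula. Section 4, which is not needed for the proof, applies the factorization to the Shannon capacity.

\section{A review of the Hermitian Jacobi process and of its generator}
Everything in this section is standard. Fix integers $1\le m\le p\le d$ and set
\begin{equation*}
q:=d-p,\qquad r:=p-m,\qquad s:=q-m .
\end{equation*}
Let $H$ be the $d\times d$ Hermitian Brownian motion with $\tr(A\,\dd H)\tr(B\,\dd H)=\tr(AB)\,\dd t$. The Brownian motion on $U(d)$, in the time scale of \cite{DHS}, solves
\begin{equation*}
\dd Y_t=\sqrt{-1}\,\dd H_t\,Y_t-\frac d2\,Y_t\,\dd t,\qquad Y_0=\Id_d .
\end{equation*}
Let $Q:=\Id_p\oplus 0_q$. The Hermitian Jacobi process $J_t$ of size $m$ and parameters $(p,q)$ is the upper left $m\times m$ corner of the projection $\Pi_t:=Y_tQY_t^*$. It starts at $J_0=\Id_m$, and its moments are
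\begin{equation*}
M_n(t):=\E\,\tr(J_t^n),\qquad n\ge1 .
\end{equation*}
As $t\to\infty$, $Y_t$ converges in law to a Haar unitary matrix, so $M_n(t)$ has a limit $M_n(\infty)$. If $s\ge0$, the limiting law of $J_t$ is the JUE \cite{Col}. That is, $M_n(\infty)$ is the mean of $\sum_i x_i^n$ for the probability density on $[0,1]^m$ proportional to
\begin{equation*}
\Delta(x)^2\prod_{i=1}^m x_i^r(1-x_i)^s,\qquad \Delta(x):=\prod_{i<j}(x_i-x_j)=\det\big(x_j^{m-i}\big)_{i,j=1}^m .
\end{equation*}

It\^o's formula gives $\dd\Pi=\sqrt{-1}\,[\dd H,\Pi]+(p\,\Id_d-d\cdot\Pi)\,\dd t$. Since $\Pi^2=\Pi$, the corner $J$ has drift $p\,\Id_m-d\cdot J$ and brackets
\begin{equation}\label{Bracket}
\tr(A\,\dd J)\,\tr(B\,\dd J)=\tr(ABJ+BAJ-2AJBJ)\,\dd t .
\end{equation}
Its generator $\LL$ thus has polynomial coefficients and commutes with conjugation by $U(m)$. Identify a symmetric polynomial $f(x_1,\dots,x_m)$ with the invariant polynomial function of a matrix obtained by evaluating $f$ at the eigenvalues. Then $\LL f$ is again a symmetric polynomial and, $J$ being bounded,
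\begin{equation}\label{Dynkin}
\frac{\dd}{\dd t}\E f(J_t)=\E(\LL f)(J_t).
\end{equation}
At $J=\Id_m$ the brackets vanish and the drift is $-q\,\Id_m$. Hence Euler's identity gives
\begin{equation}\label{Euler}
(\LL f)(\Id_m)=-qn\,f(\Id_m)\qquad\text{if $f$ is homogeneous of degree $n$.}
\end{equation}

To find $\LL f$ in general, it suffices to work at a matrix $\mathrm{diag}(x)$ with distinct entries. Up to second order in $E$, the $i$-th eigenvalue of $\mathrm{diag}(x)+E$ is $x_i+E_{ii}+\sum_{j\ne i}E_{ij}E_{ji}/(x_i-x_j)$. At such a matrix, \eqref{Bracket} gives $\dd J_{ii}\,\dd J_{jj}=2\delta_{ij}x_i(1-x_i)\,\dd t$ and $\dd J_{ij}\,\dd J_{ji}=(x_i+x_j-2x_ix_j)\,\dd t$. Therefore
\begin{equation*}
\LL f=\sum_{i}x_i(1-x_i)\partial_i^2f+\sum_i\Big(p-d\cdot x_i+\sum_{j\neq i}\frac{x_i+x_j-2x_ix_j}{x_i-x_j}\Big)\partial_if .
\end{equation*}
The last fraction equals $2x_i(1-x_i)/(x_i-x_j)-(1-2x_i)$, and $\sum_{j\ne i}1/(x_i-x_j)=\partial_i\Delta/\Delta$. This yields Doumerc's form of the generator:
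\begin{equation}\label{Doob}
\Delta\,\LL f=D(\Delta f)-f\,D\Delta,\qquad D:=\sum_{i=1}^m\Big(x_i(1-x_i)\partial_i^2+\big(r+1-(r+s+2)x_i\big)\partial_i\Big).
\end{equation}

\section{Main result: the moment formula}
Write $|\tau|$ and $l(\tau)$ for the weight and the length of a partition $\tau$, and $\tau\subseteq\alpha$ for the inclusion of Young diagrams. Set
\begin{equation*}
\nu_\tau:=\sum_{i}\tau_i(\tau_i+d+1-2i).
\end{equation*}
The hook with arm $a\geq 0$ and leg $b\geq 0$ is the partition $(a+1,1^b)$. For this hook, $\nu_\tau$ equals
\begin{equation}\label{Nu}
\nu_{a,b}:=d+a(d+a+1)+b(d-b-1)=(a+b+1)(d+a-b).
\end{equation}
The following is Theorem 1 of \cite{DHS}, written with $p=r+m$, $q=s+m$ and $d=r+s+2m$. The condition $r,s\ge0$ is the standing assumption of that paper.

\begin{teo}[Demni, Hamdi and Souissi]\label{Main}
Assume $r,s\ge0$. For all $n\ge1$ and $t\ge0$,
\begin{equation}\label{Formula}
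M_n(t)=M_n(\infty)+\sum_{\substack{\alpha\ \mathrm{hook}\\ |\alpha|=n,\ l(\alpha)\le m}}(-1)^{n-\alpha_1}\sum_{\substack{\tau\subseteq\alpha\\ \tau\ne\emptyset}}
\frac{e^{-\nu_\tau t}\,\tilde V_{\alpha_1,\tau_1}\,U_{l(\alpha),l(\tau)}}{(d+\tau_1-l(\tau))(\tau_1+l(\tau)-1)},
\end{equation}
where
\begin{align*}
\tilde V_{\alpha_1,\tau_1}&:=\frac{(d+2\tau_1-1)\Gamma(d+\tau_1)\Gamma(m+\alpha_1)\Gamma(p+\alpha_1)\Gamma(q+\tau_1)}{(\alpha_1-\tau_1)!\,(\tau_1-1)!\,\Gamma(d+\alpha_1+\tau_1)\Gamma(p+\tau_1)},\\
U_{l(\alpha),l(\tau)}&:=\frac{(d+1-2l(\tau))\Gamma(p-l(\tau)+1)\Gamma(d-l(\alpha)-l(\tau)+1)}{(l(\alpha)-l(\tau))!\,(l(\tau)-1)!\,\Gamma(m-l(\alpha)+1)\Gamma(p-l(\alpha)+1)\Gamma(q-l(\tau)+1)\Gamma(d-l(\tau)+1)} .
\end{align*}
\end{teo}

The proof has three steps. We apply the generator to hooks, we separate the arm from the leg, and we solve the remaining system in one index. The assumption $s\ge0$ enters only in the last step.

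\subsection{The generator on hooks}
For $a\ge0$ and $0\le b\le m-1$, let $S_{a,b}$ be the Schur polynomial of the hook $(a+1,1^b)$. Thus $\Delta S_{a,b}=\det(x_j^{k_i})_{i,j=1}^m$, where the exponents $k_1>\dots>k_m$ are obtained from $\{0,\dots,m-1\}$ by removing $m-b-1$ and adding $m+a$. We put $S_{-1,b}=S_{a,-1}=0$.

We shall use two classical identities \cite[I.3, Examples 4 and 11]{Mac}. The first is the hook-content formula
\begin{equation}\label{Content}
S_{a,b}(\Id_m)=\frac{c_{a,b}}{a+b+1},\qquad c_{a,b}:=\frac{(m+a)!}{a!\,b!\,(m-b-1)!}.
\end{equation}
The second is the expansion of a power sum,
\begin{equation}\label{Power}
\sum_{i=1}^m x_i^n=\sum_{\substack{a+b=n-1\\ b\le m-1}}(-1)^b S_{a,b}(x).
\end{equation}

\begin{lem}\label{Hooks}
For $a\ge0$ and $0\le b\le m-1$,
\begin{equation*}
\LL S_{a,b}=-\nu_{a,b}S_{a,b}+(m+a)(p+a)S_{a-1,b}+(m-b)(p-b)S_{a,b-1}+mp\,\mathbf 1_{\{a=b=0\}} .
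\end{equation*}
\end{lem}

\begin{proof}
The operator $D$ is a sum of identical one-variable operators. It therefore acts on $\det(x_j^{k_i})$ one row at a time, by the rule
\begin{equation}\label{Monomial}
x^k\longmapsto-\mu_k\,x^k+k(k+r)\,x^{k-1},\qquad \mu_k:=k(k+r+s+1).
\end{equation}
In \eqref{Doob}, the first term of this rule contributes $-(\mu_{m+a}-\mu_{m-b-1})\Delta S_{a,b}=-\nu_{a,b}\Delta S_{a,b}$.

The second term lowers an exponent $k$ by one. It gives zero if $k=0$ or if $k-1$ is already an exponent, so it contributes nothing to $D\Delta$. In $\Delta S_{a,b}$, at most two exponents can be lowered. Lowering $m+a$ gives $\Delta S_{a-1,b}$ if $a\ge1$, gives $\Delta$ if $a=b=0$, and gives zero otherwise. If $b\ge1$, lowering $m-b$ gives $\Delta S_{a,b-1}$. The corresponding coefficients $k(k+r)$ are $(m+a)(p+a)$ and $(m-b)(p-b)$.
\end{proof}

\subsection{Separation of variables}
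For real numbers $\xi,\eta$, define functions $\varphi_k=\varphi_k^{\xi,\eta}$ on $\mathbb R$ by $\varphi_0=1$ and
\begin{equation}\label{Phi}
\varphi_k'=-k(k+\xi+\eta+1)\,\varphi_k+k(k+\xi)\,\varphi_{k-1},\qquad \varphi_k(0)=1,\qquad k\ge1 .
\end{equation}

\begin{pro}\label{Factor}
Let $1\le m\le p\le d$. For $a\ge0$, $0\le b\le m-1$ and $t\ge0$,
\begin{equation}\label{Product}
-\frac{\dd}{\dd t}\E S_{a,b}(J_t)=q\,c_{a,b}\;e^{-td}\,\varphi_a^{p,q}(t)\,\varphi_b^{-p,-q}(-t).
\end{equation}
\end{pro}

\begin{proof}
Write the left-hand side as $c_{a,b}\,y_{a,b}(t)$. By \eqref{Dynkin} and Lemma \ref{Hooks}, the functions $\E S_{a,b}(J_t)$ solve a triangular differential system with constant coefficients. Differentiating this system removes the constant term $mp$. Since $(m+a)c_{a-1,b}=a\,c_{a,b}$ and $(m-b)c_{a,b-1}=b\,c_{a,b}$, we obtain from \eqref{Nu}
\begin{equation*}
y_{a,b}'=-d\cdot y_{a,b}+\Big[-a(d+a+1)\,y_{a,b}+a(p+a)\,y_{a-1,b}\Big]+\Big[-b(d-b-1)\,y_{a,b}+b(p-b)\,y_{a,b-1}\Big],
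\end{equation*}
where terms with a negative index are absent. Moreover, $S_{a,b}$ is homogeneous of degree $a+b+1$, so \eqref{Dynkin}, \eqref{Euler} and \eqref{Content} give
\begin{equation*}
y_{a,b}(0)=q .
\end{equation*}
The first bracket is the right-hand side of \eqref{Phi} in the index $a$, with $(\xi,\eta)=(p,q)$. The second is minus the right-hand side of \eqref{Phi} in the index $b$, with $(\xi,\eta)=(-p,-q)$. Hence $q\,e^{-td}\varphi_a^{p,q}(t)\varphi_b^{-p,-q}(-t)$ solves the same triangular system with the same initial values, and so it equals $y_{a,b}(t)$.
\end{proof}

\subsection{An auxiliary system: end of the proof}
For $\xi,\eta>-1$, \eqref{Phi} is the system for the moments of a real Jacobi (or Wright--Fisher) diffusion, and its solution is classical; see \cite{GS} for background. We also need negative parameters, so we check the solution directly, by telescoping in the manner of \cite{WZ}. As usual, $(z)_k:=z(z+1)\cdots(z+k-1)$.

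\begin{lem}\label{OneDim}
Let $\gamma:=\xi+\eta+1$ and let $K\ge0$ be an integer such that $(\xi+1)_K\ne0$ and $(\gamma)_{2K+1}\neq0$. Then for $0\le k\le K$,
\begin{equation*}
\varphi_k^{\xi,\eta}(t)=\sum_{i=0}^k w_{k,i}^{\xi,\eta}\,e^{-i(i+\gamma)t},\qquad
w_{k,i}^{\xi,\eta}:=\binom ki\frac{(\gamma+2i)\,(\xi+i+1)_{k-i}\,(\eta+1)_i}{(\gamma+i)_{k+1}} .
\end{equation*}
\end{lem}

\begin{proof}
We drop the superscripts. The case $k=0$ holds since $w_{0,0}=1$. Let $1\le k\le K$ and put $w_{k-1,k}=0$. For $0\le i\le k$, the definition of $w$ gives
\begin{equation}\label{Ratio}
k(k+\xi)\,w_{k-1,i}=(k-i)(k+i+\gamma)\,w_{k,i}=\big[k(k+\gamma)-i(i+\gamma)\big]w_{k,i}.
\end{equation}
This is the differential equation in \eqref{Phi}, read on each exponential.

It remains to check the initial value $\sum_iw_{k,i}=1$. Put $T_{k+1}:=0$ and, for $0\le i\le k$,
\begin{equation*}
T_i:=\frac{i(\xi+i)(\gamma+i+k)}{\gamma+2i}\,w_{k,i},\qquad\text{so that}\qquad T_{i+1}=\frac{(k-i)(\eta+1+i)(\gamma+i)}{\gamma+2i}\,w_{k,i}.
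\end{equation*}
Subtracting, and then using \eqref{Ratio}, we get
\begin{equation*}
T_i-T_{i+1}=\big[i(i+\gamma)-k(\eta+1)\big]w_{k,i}=k(k+\xi)\,(w_{k,i}-w_{k-1,i}).
\end{equation*}
Since $T_0=T_{k+1}=0$, summing over $i$ gives $\sum_iw_{k,i}=\sum_iw_{k-1,i}$, which is $1$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Lemma \ref{OneDim} applies to $(\xi,\eta)=(p,q)$ for every $K$. It applies to $(\xi,\eta)=(-p,-q)$ with $K=m-1$, because then $\xi+K=-r-1$ and $\gamma+2K=-r-s-1$ are negative. For $0\le i\le a$ and $0\le j\le b\le m-1$, we write the Pochhammer symbols as factorials:
\begin{align*}
w_{a,i}^{p,q}&=\binom ai(d+2i+1)\frac{(p+a)!}{(p+i)!}\,\frac{(q+i)!}{q!}\,\frac{(d+i)!}{(d+a+i+1)!},\\
w_{b,j}^{-p,-q}&=\binom bj(d-2j-1)\frac{(p-j-1)!}{(p-b-1)!}\,\frac{(q-1)!}{(q-j-1)!}\,\frac{(d-b-j-2)!}{(d-j-1)!}.
\end{align*}
No sign appears in the second line, since the numerator and the denominator each have $b+1$ negative factors. Up to normalization, these are the coefficients of the theorem:
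\begin{equation*}
\tilde V_{a+1,i+1}=\frac{q!\,(m+a)!}{a!}\,w_{a,i}^{p,q},\qquad U_{b+1,j+1}=\frac{w_{b,j}^{-p,-q}}{(q-1)!\,b!\,(m-b-1)!}.
\end{equation*}
The product of the two normalizing factors is $q\,c_{a,b}$. By the first expression in \eqref{Nu}, formula \eqref{Product} therefore reads
\begin{equation*}
-\frac{\dd}{\dd t}\E S_{a,b}(J_t)=\sum_{i=0}^a\sum_{j=0}^b\tilde V_{a+1,i+1}\,U_{b+1,j+1}\,e^{-\nu_{i,j}t}.
\end{equation*}
All the rates $\nu_{i,j}=(i+j+1)(d+i-j)$ are positive. We sum over hooks with \eqref{Power} and integrate over $[t,\infty)$:
\begin{equation*}
M_n(t)-M_n(\infty)=\sum_{\substack{a+b=n-1\\ b\le m-1}}(-1)^b\sum_{i=0}^a\sum_{j=0}^b\frac{e^{-\nu_{i,j}t}\,\tilde V_{a+1,i+1}\,U_{b+1,j+1}}{(d+i-j)(i+j+1)} .
\end{equation*}
This is \eqref{Formula} with $\alpha=(a+1,1^b)$ and $\tau=(i+1,1^j)$.
\end{proof}

\section{Further perspectives: optical fibers MIMO channels}
The channel proposed in \cite{DHS} has Shannon capacity $C_t(\rho):=\E\log\det(\Id_m+\rho J_t)$, where $\rho$ is the power per transmitting antenna. It is expanded there as a series in the moments, which requires $\rho\le1$. Proposition \ref{Factor} gives a representation which needs neither this condition nor $s\ge0$. Let $Z$ be the Hermitian Jacobi process of size one and parameters $(p+1,q+1)$, a diffusion on $[0,1]$ started at $1$, and set
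\begin{equation*}
\chi_t(x):=\sum_{b=0}^{m-1}(-1)^b\binom{m-1}{b}\varphi_b^{-p,-q}(-t)\,x^{m-1-b}.
\end{equation*}

\begin{cor}
Let $1\le m\le p\le d$. For every $f\in C^m([0,1])$ and $t\ge0$,
\begin{equation*}
\E\,\tr f(J_t)=m\,f(1)-\frac{q}{(m-1)!}\int_0^te^{-ud}\,\E\big[(f\chi_u)^{(m)}(Z_u)\big]\,\dd u .
\end{equation*}
The choice $f(x)=\log(1+\rho x)$ gives $C_t(\rho)$ for every $\rho\ge0$.
\end{cor}

\begin{proof}
Both sides are linear in $f$ and continuous for the $C^m$ norm, so we may take $f(x)=x^n$. The case $n=0$ is clear since $\deg\chi_u<m$. For $n\ge1$,
\begin{equation*}
\frac{(f\chi_u)^{(m)}(x)}{(m-1)!}=\sum_{\substack{a+b=n-1\\ b\le m-1}}(-1)^b\,c_{a,b}\,\varphi_b^{-p,-q}(-u)\,x^a .
\end{equation*}
For the process $Z$, the pair $(r,s)$ equals $(p,q)$, so \eqref{Dynkin} and \eqref{Monomial} show that $\E Z_u^a=\varphi_a^{p,q}(u)$. The claim now follows by integrating \eqref{Product} over $[0,t]$ and using \eqref{Power}.
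\end{proof}

\end{document}
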